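# Stochastic Two-Point Search Samples the Bayesian Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods are used to train overparameterized models, whose losses have whole manifolds of minimizers. Query complexity bounds say how fast such a manifold is reached, but not which solution is returned. We answer this question for the Stochastic Two-Point (S2P) method of Pang and Zhou, which always moves to the better of two mirrored random perturbations. As the step size $\alpha$ tends to zero, the iterates converge to a diffusion on the manifold. If the comparison is made at a radius $\rho\ll\alpha$, its equilibrium is exactly the Bayesian posterior on that manifold, with weight decay supplying the prior. If $\rho/\alpha\to\kappa>0$, an additional drift appears. For Hessians $H$ of large effective rank, it multiplies the posterior by $(\operatorname{tr}H)^{-4\kappa^2/\pi}$. Under label noise, the original choice $\rho=\alpha$ gives the exact posterior at every batch size. The three-point method, which may also stay in place, remains frozen for $\exp(o(1/\alpha))$ iterations.

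## 1 Introduction

Zeroth-order methods can fine-tune large models with the memory needed for inference [3]. Such models fit their training data in many ways, and the different fits predict differently. What a method learns therefore depends on which minimizer it selects.

We study this selection for three related rules. With $s_k\sim\mathcal N(0,I_d)$, they are

$$
\begin{aligned}
\text{STP:}\quad&x_{k+1}=\operatorname{argmin}\{f(x):x\in\{x_k,\ x_k\pm\alpha s_k\}\},\\
\text{S2P:}\quad&x_{k+1}=\operatorname{argmin}\{f(x):x\in\{x_k\pm\alpha s_k\}\},\\
\text{sign trick:}\quad&x_{k+1}=x_k-\alpha\operatorname{sign}\big(f(x_k+\rho s_k)-f(x_k-\rho s_k)\big)s_k .
\end{aligned}
$$

The first is the Stochastic Three Points method [2]. Pang and Zhou [1] removed its middle point to save a forward pass per batch, and retained the $O(d/\epsilon^2)$ stationarity bound. They also introduced the sign trick, which reads the comparison at a separate radius $\rho$, and suggested that $\rho$ and $\alpha$ need to be linked.

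This leaves two questions. What changes when the third point is removed, and what does the ratio $\rho/\alpha$ control? Stationarity bounds cannot answer them, because the differences appear after the loss has become small. At that stage S2P is still forced to move, and we show that this motion performs Bayesian inference.

Our contributions are as follows.

- We derive the small-step limit of S2P on a manifold of minimizers, for every finite ratio $\rho/\alpha$ and without convexity. When $\rho/\alpha\to0$, its equilibrium is the Bayesian posterior. Each iteration uses one comparison, with no temperature parameter, projection or acceptance step.
- We show that $\rho/\alpha$ controls a preference for flat minimizers. At large effective rank, the posterior is tilted by a power of the Hessian trace. For the original S2P, the exponent is $-4/\pi$, whatever the spectrum.
- We prove that minibatch S2P with label noise has the exact posterior as its equilibrium, even with batch size one and $\rho=\alpha$.
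- We prove that restoring the third point suppresses this motion for exponentially long times.

## 2 Related work

STP, S2P and their minibatch versions have been analyzed through stationarity [1, 2, 4]. For the linear two-point estimator, Zhang et al. [5] prove convergence to minimizers of small Hessian trace on convex losses. The trace also governs zeroth-order Langevin dynamics [6] and the zeroth-order edge of stability [7]. Hoy et al. [8] observe that evolution strategies perform a random walk along flat directions of language models, and analyze this on quadratic landscapes. These works do not identify the law of the minimizer selected by a comparison method.

The closest work is that of Li, Wang and Arora [11], building on Katzenberger [10]. They show that gradient descent with isotropic noise converges to Brownian motion with a log-determinant drift, while label-noise SGD follows a deterministic flow that reduces the trace. Our limit for $\rho\ll\alpha$ is their isotropic diffusion. (Their general theorem gives our drift coefficient $1/4$, although their Corollary 5.1 prints $1/2$.) We borrow their use of the limit map of a flow. W. Zhang [13] used that map to sample conditional laws, and the determinant density goes back to Hwang [12].

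These limit theorems do not cover S2P with exact values. Its mean step is discontinuous to leading order on the manifold, and the iterates stay within a few steps of the discontinuity. The finite-difference error also survives in the limit. We handle both effects with occupation measures, following Kurtz [14], and a new estimate for the motion normal to the manifold. Our quantitative bound uses the weak-error method of [15].

Whether ordinary training resembles posterior sampling has been studied empirically [16, 17]. Related methods designed for sampling include Metropolis on thin ridges [18], the Barker proposal [19] and stochastic extremum seeking [21]. Noise in comparisons can also act as a temperature [20]. In our main setting the comparisons are exact and the better point is always taken.

## 3 Stochastic Two-Point Search near Its Minimizers

Write $c_0=\sqrt{2/\pi}$, $\hat g=g/\|g\|$, $H=\nabla^2f$ and $\operatorname{sign}0=1$. The product of the nonzero eigenvalues is $\det^+$. Matrices and tensors carry the operator norm, and $\nabla^3f[v,M]=\sum_{ijl}\partial_{ijl}f\,v_iM_{jl}$. A subscript $\Gamma$ marks intrinsic derivatives on $\Gamma$.

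**Assumption 3.1.** The function $f:\mathbb R^d\to[0,\infty)$ is $C^\infty$ and vanishes on a connected smooth submanifold $\Gamma$, which is closed as a set and has no boundary. Its codimension is $m$, where $2\le m<d$, and $H$ has rank $m$ on $\Gamma$.

The *basin* of $\Gamma$ consists of the points $x$ whose gradient flow converges to a point $\Phi(x)\in\Gamma$.

**Definition 3.2.** Fix $\lambda\ge0$. For $\theta\in\Gamma$ and $\kappa\ge0$, put

$$
w_\kappa(\theta)=e^{-\lambda\|\theta\|^2/2}\,\big({\det}^+H(\theta)\big)^{-1/2}\,\big(\operatorname{tr}H(\theta)\big)^{-4\kappa^2/\pi},
$$

$$
L_\kappa\varphi=\tfrac12\Delta_\Gamma\varphi+\tfrac12\langle\nabla_\Gamma\log w_\kappa,\nabla_\Gamma\varphi\rangle .
$$

When $\int_\Gamma w_\kappa<\infty$, let $\mu_\kappa$ be the probability measure with density proportional to $w_\kappa$ with respect to surface measure.

The next lemma shows that the assumption is generic, as in [22], and that $\mu_0$ is the posterior restricted to $\Gamma$. Here $F(x)$ lists the outputs of a model on $m$ training inputs.

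**Lemma 3.3 (Posterior).** Let $F:\mathbb R^d\to\mathbb R^m$ be smooth, with $2\le m<d$ and Jacobian $J$ of rank $m$ almost everywhere. Let $\lambda>0$, $X^\star\sim\mathcal N(0,\lambda^{-1}I)$, $Y=F(X^\star)$ and $f=\frac12\|F-Y\|^2$. Almost surely, every component $\Gamma$ of $F^{-1}(Y)$ satisfies Assumption 3.1 and $\int_\Gamma w_0<\infty$. The law of $X^\star$ given $Y$ has density proportional to $w_0$ on $F^{-1}(Y)$.

The proof is in Appendix A. Assumption 3.1 is in force from now on.

### 3.1 The algorithm

> **Algorithm 1: S2P with comparison radius $\rho$ and weight decay $\lambda$.**
>
> **Inputs:** $x_0$, $\alpha>0$, $\rho>0$, $\lambda\ge0$. For $k=0,1,\dots$:
>
> 1. Draw $s_k\sim\mathcal N(0,I_d)$.
> 2. Set $\beta_k=\operatorname{sign}\big(f(x_k+\rho s_k)-f(x_k-\rho s_k)\big)$.
> 3. Set $x_{k+1}=(1-\lambda\alpha^2/2)\,x_k-\alpha\beta_ks_k$.

For $\rho=\alpha$ and $\lambda=0$, this is the stationary-step S2P of [1], with the Gaussian directions used in its experiments.

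### 3.2 S2P under exact function values

Near $\Gamma$, the rescaled gradient $\nabla f(x_k)/\alpha$ changes by order one at each step. It is modeled by the Markov chain

$$
G'=G-\operatorname{sign}(\langle G,s\rangle)\,Hs,\qquad s\sim\mathcal N(0,I_d).\tag{1}
$$

**Lemma 3.4.** For $H\succeq0$ of rank $m\ge2$, chain (1) has a unique invariant law $\nu_H$ on the range of $H$. The formula

$$
\langle b(\theta),v\rangle=-\frac{c_0}{2}\int\frac{\nabla^3f(\theta)[v,\,I-\hat G\hat G^\top]}{\|G\|}\,\nu_{H(\theta)}(dG),\qquad v\in T_\theta\Gamma,\tag{2}
$$

defines a continuous tangent vector field $b$ on $\Gamma$.

**Theorem 3.5 (Limiting diffusion).** Let $\alpha\to0$ and $\rho/\alpha\to\kappa\in[0,\infty)$. Suppose that $x_0$ is fixed in the basin and $\theta_0=\Phi(x_0)$, or that $x_0\to\theta_0\in\Gamma$. Let $\Theta$ be the diffusion started at $\theta_0$ with generator

$$
\mathcal L=L_0+\kappa^2\langle b,\nabla_\Gamma\rangle .
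$$

If $\Theta$ does not explode, then $x_{\lfloor t/\alpha^2\rfloor}$ converges in law to $\Theta_t$, as a process on every compact subinterval of $(0,\infty)$.

**Theorem 3.6 (Posterior sampling).** In Theorem 3.5, let $\kappa=0$ and $\int_\Gamma w_0<\infty$. Then $\Theta$ does not explode, and for every bounded continuous $\varphi$,

$$
\lim_{t\to\infty}\ \lim_{\alpha\to0}\ \mathbb E\,\varphi(x_{\lfloor t/\alpha^2\rfloor})=\int\varphi\,d\mu_0.\tag{3}
$$

On a compact manifold the two limits can be taken together.

**Theorem 3.7 (Query complexity).** Let $\Gamma$ be compact and $\varphi\in C_c^\infty(\mathbb R^d)$. There are $c,C>0$, depending on $f,d,\lambda,\varphi$, such that

$$
\Big|\mathbb E\varphi(x_K)-\int\varphi\,d\mu_0\Big|\le C\Big(\alpha+\frac{\rho^2}{\alpha^2}+e^{-c\alpha^2K}\Big)
$$

whenever $\rho\le\alpha\le c$, $\operatorname{dist}(x_0,\Gamma)\le c$ and $K\le e^{c/\alpha}$. With $\rho=\alpha^{3/2}$, error $\epsilon$ therefore takes $O(\epsilon^{-2}\log(1/\epsilon))$ comparisons.

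Lemma 3.4 is proved in Appendix A, and the theorems in Appendix B.

### 3.3 The role of the ratio $\rho/\alpha$

We have no closed form for $\nu_H$. The following estimate nevertheless determines $b$ when the effective rank $r=\operatorname{tr}H/\|H\|$ is large. It requires no bound on the condition number.

**Lemma 3.8 (Gradient norm).** Let $G\sim\nu_H$ and $R_0=\operatorname{tr}H/(2c_0)$. Then $\mathbb E\|G\|=R_0$. There are absolute constants $r_0,C$ such that, for $r\ge r_0$,

$$
1\le R_0\,\mathbb E\|G\|^{-1}\le1+Cr^{-1/3}.
$$

**Theorem 3.9 (Flatness tilt).** Wherever $r\ge r_0$ on $\Gamma$,

$$
\Big\|b+\frac2\pi\nabla_\Gamma\log\operatorname{tr}H\Big\|
\le C\Big(r^{-1/3}\|\nabla_\Gamma\log\operatorname{tr}H\|+\frac{\|\nabla^3f\|}{\operatorname{tr}H}\Big),\tag{4}
$$

with an absolute constant $C$.

Suppose the left side is at most $\varepsilon$ on $\Gamma$, and $\int_\Gamma w_\kappa<\infty$. Then $\Theta$ does not explode. The diffusion $\Theta^*$ with generator $L_\kappa$ and the same start converges in total variation to $\mu_\kappa$, and

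$$
d_{\rm TV}(\Theta_t,\Theta_t^*)\le\tfrac12\kappa^2\varepsilon\sqrt t .
$$

If the laws of $\Theta^*_{t_*}$ from any two starting points are within total variation $1/2$, then every invariant law of $\Theta$ is within $\kappa^2\varepsilon\sqrt{t_*}$ of $\mu_\kappa$.

The proofs are in Appendix C.

**Remark 3.10 (Connecting $\rho$ and $\alpha$).** The sign trick changes the selected solution even when both radii vanish. The number $4\rho^2/(\pi\alpha^2)$ acts as an inverse temperature for $\log\operatorname{tr}H$. For constant steps, the condition $\alpha\le\rho$ proposed in [1] thus favors flatness at least as strongly as the original S2P does.

**Remark 3.11 (Effective learning rate).** Lemma 3.8 gives $\mathbb E[(\|G\|-R_0)^2/(R_0\|G\|)]\le Cr^{-1/3}$, so $\|G\|$ concentrates at $R_0$. In equilibrium, the leading mean step $-\alpha c_0\nabla f/\|\nabla f\|$ is therefore a gradient step with learning rate close to $4/(\pi\operatorname{tr}H)$, independent of $\alpha$. The identity for $\mathbb E\|G\|$ parallels the residual-distance formulas for evolution strategies [9].

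### 3.4 S2P under batch data

Let $f=\frac12\|e\|^2$, where $e=F-Y\in\mathbb R^m$. We use a Gaussian version of the label-noise model of [11]. At each step, independently draw a nonempty batch $B\subseteq\{1,\dots,m\}$ and noise $\xi\sim\mathcal N(0,\varsigma^2I_{|B|})$, with $\varsigma>0$ fixed. The law of $B$ is fixed and includes each example with positive probability. Both evaluations in Algorithm 1 use

$$
f_{B,\xi}(x)=\tfrac12\|e_B(x)+\xi\|^2 .
$$

**Theorem 3.12 (Every batch size).** Suppose $\int_\Gamma w_0<\infty$. There is a neighborhood of $\Gamma$ such that, for each $x_0$ in it and $\rho=O(\alpha)$, the rescaled iterates converge to a diffusion with generator $L_0$. In particular, (3) holds.

The proof is in Appendix D. The mean step here need not be a gradient, and it depends on the batch law and on $\varsigma$. Both dependencies cancel exactly from the limiting generator.

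### 3.5 Comparison with the three-point method

**Theorem 3.13 (STP freezes).** Run STP, moving only on strict improvement. If $\alpha\to0$, $x_0\to\theta_0\in\Gamma$ and $\alpha\log K\to0$, then $\max_{k\le K}\|x_k-\theta_0\|\to0$ in probability.

The proof is in Appendix E. Table 1 collects the results.

| Method | Regime | Selected solution |
|---|---|---|
| STP | exact values, $K=e^{o(1/\alpha)}$ | the starting minimizer |
| S2P | exact values, $\rho/\alpha\to0$ | posterior $\mu_0$ |
| S2P | exact values, $\rho/\alpha\to\kappa$ | posterior tilted by $(\operatorname{tr}H)^{-4\kappa^2/\pi}$, up to the error in Theorem 3.9 |
| S2P | label noise, any batch size, $\rho=O(\alpha)$ | posterior $\mu_0$ |

*Table 1: Selection among the minimizers in $\Gamma$ as $\alpha\to0$.*

## 4 Examples

**Teacher and student.** In Lemma 3.3, suppose $F^{-1}(Y)$ is connected. Choose $x_0$ in its basin using only $Y$. By Theorem 3.6, the limiting output and the teacher $X^\star$ are independent and identically distributed given $Y$. For any bounded continuous prediction $\psi$, the conditional mean squared error therefore tends to $2\operatorname{Var}(\psi(X^\star)\mid Y)$. This is twice the least error attainable by any learning algorithm.

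**An exactly solvable valley.** Let $f(\theta,z)=\frac12h(\theta)\|z\|^2$ on $\mathbb R\times\mathbb R^m$. Take $h$ smooth and bounded between positive constants, and $\lambda>0$. Since $\nu_{hI}$ is $\nu_I$ dilated by $h$, formula (2) gives

$$
b=-\frac{q_m}2(\log h)',\qquad q_m=c_0(m-1)\int\|G\|^{-1}\,d\nu_{I_m}.
$$

The equilibrium density is exactly proportional to $e^{-\lambda\theta^2/2}\,h^{-m/2-\kappa^2q_m}$. Lemma 3.8 and Jensen's inequality give $q_m\ge\frac4\pi(1-\frac1m)$ and $q_m\to4/\pi$. So the sign trick changes the equilibrium for every $m\ge2$ unless $h$ is constant. As $\kappa\to\infty$, the value $h(\theta)$ concentrates at $\inf h$, however many local minima $h$ has.

## 5 Conclusion

Removing the third point turns random search into a sampler on the manifold of minimizers. Its equilibrium is the Bayesian posterior for a small comparison radius or under label noise. With exact values and a larger radius, it also favors small Hessian trace, with a strength set by $\rho/\alpha$.

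**Future work.** Natural next cases are minibatches without label noise and the clipped, history-normalized steps of VS2P [1].

**Limitation.** The results require smooth losses and Gaussian directions, and they concern only the component of minimizers that the method reaches. The step size tends to zero at fixed dimension. We do not bound the dimension dependence of the constants in Theorem 3.7 or of the mixing time.

## References

[1] Y. Pang, J. Zhou. Stochastic two points method for deep model zeroth-order optimization. arXiv:2402.01621.

[2] E. H. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.* 30, 2020.

[3] S. Malladi et al. Fine-tuning language models with just forward passes. arXiv:2305.17333.

[4] E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610.

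[5] L. Zhang et al. Zeroth-order optimization finds flat minima. arXiv:2506.05454.

[6] S. Bruno, D.-Y. Lim. Zeroth-order Langevin dynamics for stochastic nonconvex optimization. arXiv:2611.10461.

[7] M. Song et al. Zeroth-order optimization at the edge of stability. arXiv:2604.14669.

[8] W. Hoy, B. Wang, X. Pan. Matching accuracy, different geometry: evolution strategies vs GRPO in LLM post-training. arXiv:2604.01499.

[9] H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, 2001.

[10] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.

[11] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[12] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8, 1980.

[13] W. Zhang. Ergodic SDEs on submanifolds and related numerical sampling schemes. *ESAIM M2AN* 54, 2020.

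[14] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.

[15] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 1990.

[16] C. Mingard, G. Valle-Pérez, J. Skalse, A. Louis. Is SGD a Bayesian sampler? Well, almost. *JMLR* 22, 2021.

[17] P.-Y. Chiang et al. Loss landscapes are all you need. ICLR, 2023.

[18] A. Beskos, G. Roberts, A. Thiery, N. Pillai. Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28, 2018.

[19] S. Livingstone, G. Zanella. The Barker proposal. *J. R. Stat. Soc. B* 84, 2022.

[20] X. Li. Verifier noise is a temperature. arXiv:2611.09699.

[21] A. Scheinker. Gradient-free sampling from generative models via stochastic bounded extremum seeking. arXiv:2610.04568.

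[22] Y. Cooper. Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.* 3, 2021.

[23] K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27, 1983.

[24] A. Grigor'yan. *Heat Kernel and Analysis on Manifolds.* AMS, 2009.

## A Technical lemmas

We use the following standard fact [23]; see also [10]. Let $A$ be a smooth vector field vanishing on $\Gamma$, with $DA$ symmetric, positive semidefinite and of rank $m$ there. Then the trajectories of $\dot x=-A(x)$ from a neighborhood of $\Gamma$ converge to points of $\Gamma$, and the limit map $\Phi_A$ is smooth on that neighborhood.

**Localization.** Fix a compact $S\subset\Gamma$. Let $N$ and $N^+$ be its closed $\eta$- and $2\eta$-neighborhoods. For small $\eta$, the limit map is smooth near $N^+$, and each $x\in N^+$ has a unique nearest point $p(x)\in\Gamma$. With $z=x-p(x)$,

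$$
\nabla f(x)=H(p(x))z+O(\|z\|^2),\qquad \|\nabla f\|\asymp\sqrt f\asymp\|z\|,\qquad\langle\nabla f,z\rangle\ge c\|z\|^2.\tag{5}
$$

Put

$$
\tau=\min\{k:x_k\notin N\},\qquad D_k=\operatorname{dist}(x_k,\Gamma)/\alpha,\qquad G_k=\nabla f(x_k)/\alpha .
$$

We take $\alpha$ small and $\rho=O(\alpha)$. Outside Appendix C, constants may depend on $f,d,\lambda,S,\eta$ and the bound on $\rho/\alpha$.

For $t\le1$, the set $\{x\in N^+:\operatorname{dist}(x,\Gamma)\le t\alpha\}$ meets each cube of side $\alpha$ in volume at most $Ct^m\alpha^d$. Summing against the Gaussian density gives, for all $\bar x$ and $t>0$,

$$
\mathbb E\big[1+\|s\|;\ \bar x+\alpha s\in N^+,\ \operatorname{dist}(\bar x+\alpha s,\Gamma)\le t\alpha\big]\le Ct^m.\tag{6}
$$

**Lemma A.1.** Suppose that one of the following holds:

1. $A=\nabla f$.
2. $f=\frac12\|e\|^2$ with $e\in\mathbb R^m$, and $A=J^\top Me+O(\|e\|^3)$ is smooth, where $M(x)$ is smooth, symmetric and positive definite.

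For $\varphi\in C^\infty(\Gamma)$, put $u=\varphi\circ\Phi_A$ and $\ell_u(x)=\frac12\Delta u(x)-\frac\lambda2\langle x,\nabla u(x)\rangle$. Then $\langle\nabla u,A\rangle=0$ near $\Gamma$. On $\Gamma$, we have $\nabla u=\nabla_\Gamma\varphi$ and $\ell_u=L_0\varphi$.

*Proof.* The first identity holds because $u$ is constant along trajectories. Differentiating it on $\Gamma$ gives $DA\,\nabla u=0$. Hence $\nabla u$ is tangent and equals $\nabla_\Gamma\varphi$.

Let $\tilde f=f$ in case 1 and $\tilde f=\frac12e^\top Me$ in case 2. For smooth $\chi$ compactly supported close to $\Gamma$, the divergence theorem gives

$$
\int e^{-\tilde f/t}\Big(\chi\Delta u+\langle\nabla\chi,\nabla u\rangle-\frac\chi t\langle\nabla\tilde f,\nabla u\rangle\Big)dx=0 .
$$

Multiply by $(2\pi t)^{-m/2}$ and let $t\downarrow0$. By Laplace's method in the normal coordinates, the weight tends to $\tilde w=(\det^+\nabla^2\tilde f)^{-1/2}$ times surface measure.

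In case 1 the last term vanishes. Integrating by parts on $\Gamma$ gives $\Delta u=\Delta_\Gamma\varphi+\langle\nabla_\Gamma\log\tilde w,\nabla_\Gamma\varphi\rangle$.

In case 2, $\langle\nabla\tilde f,\nabla u\rangle=\frac12e^\top(\partial_{\nabla u}M)e+O(\|e\|^3)$. In the Laplace limit, $e/\sqrt t$ has law $\mathcal N(0,M^{-1})$ on each normal space. Therefore

$$
\Delta u=\Delta_\Gamma\varphi+\big\langle\nabla_\Gamma(\log\tilde w+\tfrac12\log\det M),\nabla_\Gamma\varphi\big\rangle .
$$

Since $\tilde w=(\det M\cdot\det JJ^\top)^{-1/2}$, the terms in $M$ cancel, and $\det JJ^\top=\det^+H$. In both cases, adding the term in $\lambda$ gives $L_0\varphi$. ∎

**Lemma A.2 (One comparison).** Let the first, third and fourth derivatives of a smooth function $h$ be bounded by $C_0$ on the unit ball about $x$. Suppose $g=\nabla h(x)\ne0$. Put $\delta=\rho^2/\|g\|$ and $\beta=\operatorname{sign}(h(x+\rho s)-h(x-\rho s))$. For $\rho\le\rho_0(C_0)$,

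$$
\mathbb E[1+\|s\|;\ \beta\ne\operatorname{sign}\langle g,s\rangle]\le C\delta^{3/4},\qquad\|\mathbb E\beta s-c_0\hat g\|\le C\delta^{3/4}.\tag{7}
$$

For unit vectors $v\perp g$,

$$
\Big|\mathbb E\beta\langle v,s\rangle-\frac{c_0\delta}2\nabla^3h(x)[v,I-\hat g\hat g^\top]\Big|\le C\delta^{5/4}.\tag{8}
$$

Here $C$ depends only on $C_0$ and $d$.

*Proof.* The bounds are trivial for $\delta\ge1$, so let $\delta<1$ and $n=\delta^{-1/20}$. Since $\rho^2\le C_0\delta$, we have $\rho n\le1$ for small $\rho$. The event $\|s\|>n$ contributes $O(\delta^2)$ to each expectation.

Write $s=Z\hat g+s_\perp$ and $q=\frac16\nabla^3h(x)[s_\perp,s_\perp,s_\perp]$. On $\|s\|\le n$, Taylor's theorem gives

$$
\beta=\operatorname{sign}(Z+\delta q+\delta E),\qquad |q|\le Cn^3,\qquad|E|\le C(|Z|n^2+\sqrt\delta\,n^4).
$$

Thus $\beta$, $\operatorname{sign}Z$ and $\beta'=\operatorname{sign}(Z+\delta q)$ agree unless $|Z|\le C\delta n^4=C\delta^{4/5}$. Since $n\delta^{4/5}=\delta^{3/4}$ and $\mathbb E[s\operatorname{sign}Z]=c_0\hat g$, this proves (7).

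If $\beta\ne\beta'$, the bound on $Z$ gives $|Z+\delta q|\le\delta|E|\le C\delta^{13/10}$. As $Z$ is independent of $s_\perp$, replacing $\beta$ by $\beta'$ in (8) costs $O(n\delta^{13/10})=O(\delta^{5/4})$. Finally,

$$
\mathbb E[\beta'\mid s_\perp]=c_0\delta q+O(\delta^3|q|^3),\qquad
\mathbb E[q\langle v,s_\perp\rangle]=\tfrac12\nabla^3h(x)[v,I-\hat g\hat g^\top],
$$

where the second identity is the Gaussian fourth-moment formula. ∎

**Lemma A.3 (Progressive bound).** With exact values, there are $a,c,C>0$ such that

$$
\mathbb E[e^{aD_k};k\le\tau]\le e^{aD_0-ck}+C,\qquad\mathbb E[D_k^{-3/2};k<\tau]\le C\quad(k\ge1).\tag{9}
$$

*Proof.* Let $x_k\in N\setminus\Gamma$ and $y=(x_k-p(x_k))/\alpha$. Then

$$
D_{k+1}\le\|y-\beta_ks_k\|+C\alpha\le D_k-\beta_k\langle\hat y,s_k\rangle+\frac{\|s_k\|^2}{2D_k}+C\alpha.\tag{10}
$$

By (5) and (7), the conditional mean of $D_{k+1}-D_k$ is at most $-c$ once $D_k$ exceeds a constant. Also $|D_{k+1}-D_k|\le\|s_k\|+1$ throughout $N$. For small $a$, it follows that

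$$
\mathbb E[e^{aD_{k+1}}\mid x_k]\le e^{-c}e^{aD_k}+C\qquad(x_k\in N).
$$

Iteration proves the first bound. The density of $-\beta_ks_k$ is at most twice the Gaussian density, so (6) and $m\ge2$ prove the second. ∎

**Proof of Lemma 3.3.** For $\psi\ge0$, the coarea formula gives

$$
\mathbb E\psi(X^\star)=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\mathbb R^m}\int_{F^{-1}(y)\cap\{\operatorname{rank}J=m\}}\frac{\psi(\theta)\,e^{-\lambda\|\theta\|^2/2}}{\sqrt{\det JJ^\top}}\,d\mathrm{vol}(\theta)\,dy .
$$

So $Y$ has a density, which is finite at $Y$ almost surely. By Sard's theorem, $Y$ is almost surely a regular value. On its fibre, $H=J^\top J$ and $\det^+H=\det JJ^\top$. The claims follow. ∎

**Proof of Lemma 3.4.** Identify the range of $H$ with $\mathbb R^m$ and set $y=H^{-1}G$. The chain becomes

$$
y'=y-\operatorname{sign}(\langle Hy,s\rangle)\,s.\tag{11}
$$

Its transition density is bounded. The computation (10) gives an exponential drift inequality, locally uniformly over matrices $H$ of rank $m$. Let $Q_H$ be the kernel of (1). For bounded continuous $\psi$, the function $Q_H\psi(G)$ is jointly continuous in $(H,G)$ where $G\ne0$.

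The Cesàro averages of the chain are therefore tight, and any limit is invariant. Such a limit has a bounded density and an exponential moment. In particular, its integral of $\|G\|+\|G\|^{-3/2}$ is bounded locally uniformly in $H$.

From any $y\ne0$, the transition density is positive on the half-space $\langle Hy,y'-y\rangle<0$, which contains a neighborhood of $0$. So no two transition laws from nonzero points are mutually singular. If there were two invariant laws, the positive and negative parts of their difference would be mutually singular invariant measures, a contradiction.

If $H_j\to H$ at rank $m$, every weak limit of $\nu_{H_j}$ is supported on the range of $H$, has no atom at $0$, and is invariant. It therefore equals $\nu_H$. The negative moment makes the integrand of (2) uniformly integrable, so $b$ is continuous. ∎

## B Convergence analysis under exact function values

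### B.1 Proof of Theorem 3.5

**Step 1: reaching the manifold.** Let $x_0\notin\Gamma$ be fixed in the basin. The trajectory of $\dot x=-c_0\nabla f/\|\nabla f\|$ traces the gradient-flow curve to $\theta_0$. Near each compact part of this curve away from $\Gamma$, (7) shows that the mean step is $-\alpha c_0\nabla f/\|\nabla f\|+o(\alpha)$. The martingale part has variance $O(\alpha)$ over $O(1/\alpha)$ steps.

By Gronwall's inequality, $x_{\lfloor t/\alpha\rfloor}$ follows the trajectory in probability at every time before its arrival at $\Gamma$. A diagonal argument gives $k_\alpha=o(\alpha^{-2})$ with $x_{k_\alpha}\to\theta_0$ in probability. By the Markov property, it suffices to prove convergence on $[0,T]$ when $x_0\to\theta_0$.

Choose $S$ with $\theta_0$ in its interior relative to $\Gamma$. Since $\alpha D_0\to0$, (9) and a union bound give

$$
\max_{k\le\tau\wedge(T/\alpha^2)}\operatorname{dist}(x_k,\Gamma)\to0\quad\text{in probability}.\tag{12}
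$$

They also give $\mathbb E[D_k;k<\tau]\le C$ for $k\ge1/\alpha$.

**Step 2: one step.** Let $u=\varphi\circ\Phi$, cut off smoothly outside $N^+$, and put

$$
V(x,G)=-\frac{c_0}{2\|G\|}\nabla^3f(x)[\nabla u(x),I-\hat G\hat G^\top].
$$

Because $\beta_k^2=1$, the second moment of $\beta_ks_k$ is exactly $I$. Because $\nabla u\perp\nabla f$, (8) evaluates the first-order term. Taylor's theorem gives, for $1\le k<\tau$,

$$
\mathbb E[u(x_{k+1})-u(x_k)\mid x_k]=\alpha^2\ell_u(x_k)+\rho^2V(x_k,G_k)+O\big(\alpha^3+\alpha^{9/4}D_k^{-5/4}\big).\tag{13}
$$

By (9), the errors sum to $O(\alpha^{1/4})$ in mean over $T/\alpha^2$ steps.

**Step 3: averaging.** Fix $0<t_1<t_2$ and put $k_i=\lfloor t_i/\alpha^2\rfloor$. Let $\Xi\in[0,1]$ be determined by the path up to step $k_1$. Define finite measures $\Lambda_\alpha$ by

$$
\int\psi\,d\Lambda_\alpha=\alpha^2\sum_{k=k_1}^{k_2-1}\mathbb E[\Xi\,\psi(x_k,G_k);\,k<\tau].
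$$

Their integrals of $\|G\|+\|G\|^{-3/2}$ are bounded, so they are tight. By (5), any subsequential limit $\Lambda$ is concentrated on pairs $(\theta,G)$ with $\theta\in\Gamma$ and $0\ne G\in\operatorname{range}H(\theta)$.

For $\psi\in C_c(\mathbb R^{2d})$, the sum of $\psi(x_{k+1},G_{k+1})-\psi(x_k,G_k)$ over $k_1\le k<k_2\wedge\tau$ telescopes. Multiplied by $\alpha^2$, it tends to zero. On the other hand, (7) and Taylor's theorem give

$$
\mathbb E[\psi(x_{k+1},G_{k+1})\mid x_k]=\big(Q_{H(x_k)}\psi(x_k,\cdot)\big)(G_k)+o(1),
$$

uniformly for $x_k\in N$ with $\|G_k\|$ bounded away from zero. Hence $\int(Q_{H(\theta)}\psi-\psi)\,d\Lambda=0$.

Take product test functions from a countable dense family. For $\Lambda$-almost every $\theta$, the conditional law of $G$ is then invariant, so it equals $\nu_{H(\theta)}$. By uniform integrability, $\int V\,d\Lambda_\alpha\to\int\langle b,\nabla_\Gamma\varphi\rangle\,d\Lambda$ along the subsequence. This holds for every subsequential limit, so (13) and Lemma A.1 yield

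$$
\mathbb E\,\Xi\Big[u(x_{k_2\wedge\tau})-u(x_{k_1\wedge\tau})-\alpha^2\sum_{k_1\le k<k_2\wedge\tau}\mathcal L\varphi(p(x_k))\Big]\to0.\tag{14}
$$

**Step 4: identification.** Apply (13) to the coordinates of $\Phi$. The first step is $O(\alpha)$. The later predictable increments, divided by $\alpha^2$, are bounded in $L^{6/5}$ by (9). Their sums are therefore asymptotically equicontinuous by Hölder's inequality. The martingale increments have conditional fourth moments $O(\alpha^4)$. Together with (12), this shows that $X^\alpha_t=x_{\tau\wedge\lfloor t/\alpha^2\rfloor}$ is tight, with continuous limits in $\Gamma$.

Let $(X,\zeta)$ be a subsequential limit of $(X^\alpha,\alpha^2\tau)$, with $\zeta\in[0,\infty]$. In (14), take $\Xi$ to be a continuous function of $\alpha^2\tau\wedge t_1$ and finitely many values of $X^\alpha$ up to time $t_1$. It follows that

$$
\varphi(X_t)-\int_0^{t\wedge\zeta}\mathcal L\varphi(X_{t'})\,dt'
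$$

is a martingale. If $\zeta<\infty$, then $\operatorname{dist}(X_\zeta,S)\ge\eta$. Thus $X$ solves the martingale problem for $\mathcal L$ until it leaves the interior of $S$. This stopped problem has a unique solution by Girsanov's theorem, since $\mathcal L$ is $\frac12\Delta_\Gamma$ plus a locally bounded drift.

Since $\Theta$ does not explode, we can choose $S$ so that $\Theta$ stays in its interior through time $T$ with probability at least $1-\epsilon$. Then $\mathbb P(\zeta\le T)\le\epsilon$, and the laws of $X$ and $\Theta$ on $[0,T]$ differ by at most $\epsilon$ in total variation. Letting $\epsilon\downarrow0$ removes the stopping. ∎

### B.2 Proof of Theorem 3.6

The manifold $\Gamma$ is complete because it is closed in $\mathbb R^d$. A complete weighted manifold of finite volume is stochastically complete [24, Theorem 11.8]. Thus $\Theta$ does not explode.

Its heat kernel $p_t$ with respect to $\mu_0$ is symmetric and finite, so $\int p_1(\theta_0,\cdot)^2d\mu_0=p_2(\theta_0,\theta_0)<\infty$. By the spectral theorem, $p_t(\theta_0,\cdot)$ converges in $L^2(\mu_0)$ to a function of zero Dirichlet energy. Since $\Gamma$ is connected, that function is the constant $1$. So $\Theta_t\to\mu_0$ in total variation, and Theorem 3.5 gives (3). ∎

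### B.3 Proof of Theorem 3.7

Take $S=\Gamma$ and $\operatorname{dist}(x_0,\Gamma)\le\eta/2$. For $K\le e^{a\eta/(4\alpha)}$, (9) gives

$$
\mathbb P(\tau\le K)\le K(e^{a\eta/(2\alpha)}+C)e^{-a\eta/\alpha}\le C\alpha .
$$

It also gives $\mathbb E[D_k;k<\tau]\le C$ for $k\ge C_1/\alpha$. The theorem is trivial for $K<C_1/\alpha$, so assume the opposite.

Let $\varphi_t=e^{tL_0}(\varphi|_\Gamma)-\int\varphi\,d\mu_0$. The spectral gap and elliptic regularity on the compact connected manifold give $\|\varphi_t\|_{C^4}\le Ce^{-ct}$. Put $u_k=\varphi_{(K-k)\alpha^2}\circ\Phi$, with a fixed cutoff outside $N^+$.

By (8) for $\delta\le1$, and trivially otherwise, $|\mathbb E\beta\langle v,s\rangle|\le C\delta\|v\|$ for $v\perp\nabla f$. Also $\|x_k-\Phi(x_k)\|\le C\alpha D_k$. Expand in space and time, with $t=(K-k-1)\alpha^2$. By Lemma A.1, the two terms $\pm\alpha^2L_0\varphi_t(\Phi(x_k))$ cancel. For $1\le k<K\wedge\tau$, this leaves

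$$
\big|\mathbb E[u_{k+1}(x_{k+1})-u_k(x_k)\mid x_k]\big|\le Ce^{-c\alpha^2(K-k)}\Big(\alpha^3(1+D_k)+\frac{\rho^2}{D_k}\Big).
$$

Sum over $k$. Use $\alpha D_k\le\eta$ for $k<C_1/\alpha$, the first-moment bound afterwards, and (9) for $1/D_k$. The step $k=0$ contributes $O(\alpha)$. The total is $O(\alpha+\rho^2/\alpha^2)$.

Finally, $|u_0(x_0)|\le Ce^{-c\alpha^2K}$, and $u_K(x_K)=\varphi(x_K)-\int\varphi\,d\mu_0+O(\alpha D_K)$ on $\{K<\tau\}$. ∎

## C Analysis at large effective rank

All constants in this appendix are absolute.

**Lemma C.1.** Let $\hat g\in\mathbb R^m$ be a unit vector and $s_\perp\sim\mathcal N(0,I-\hat g\hat g^\top)$. Let $W$ be independent of $s_\perp$, with $\mathbb EW^2\le1$. For a set $P$ of $n\ge6$ coordinates and $z\in\mathbb R^P$,

$$
\mathbb E\|z+(s_\perp+W\hat g)_P\|^{-2}\le\frac{\omega_n}{\|z\|^2+n},\qquad\omega_n=\frac n{n-5}\Big(1+\frac1{\sqrt{n-5}}\Big)^2 .
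$$

*Proof.* First let $\gamma\sim\mathcal N(0,I_j)$ with $j\ge5$, and $U=a+\|v+\gamma\|^2$ with $a>0$. Write $U=a+\|v\|^2+\langle\gamma,2v+\gamma\rangle$, divide by $U$, and use Gaussian integration by parts:

$$
1=(a+\|v\|^2+j)\,\mathbb E\frac1U-4\,\mathbb E\frac{\|v+\gamma\|^2}{U^2}+2\,\mathbb E\frac{\langle\gamma,v+\gamma\rangle}{U^2}.
$$

The last expectation equals $\mathbb E[jU^{-2}-4\|v+\gamma\|^2U^{-3}]\ge0$. Hence

$$
\mathbb EU^{-1}\le(a+\|v\|^2+j-4)^{-1},\tag{15}
$$

and this extends to $a=0$ by monotone convergence.

Choose a unit vector $e\in\mathbb R^P$ whose span contains $\hat g_P$. Then $(s_\perp+W\hat g)_P=\zeta e+\gamma$, where $\gamma$ is standard Gaussian on the orthogonal complement of $e$ in $\mathbb R^P$. The covariance of $s_\perp$ shows that $\gamma$ is independent of $\zeta$ and that $\mathbb E\zeta^2\le1$. By (15), the expectation in the lemma is at most $\mathbb E(\|z+\zeta e\|^2+n-5)^{-1}$. The triangle inequality gives

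$$
\frac{\|z\|^2+n-5}{\|z+\zeta e\|^2+n-5}\le\Big(1+\frac{|\zeta|}{\sqrt{n-5}}\Big)^2,
$$

and the claim follows. ∎

**Proof of Lemma 3.8.** Use the stationary chain (11) with $H=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ in decreasing order. Put $R=\|Hy\|$, $\hat g=Hy/R$, $s=Z\hat g+s_\perp$ and $\beta=\operatorname{sign}Z$. The bounded density and exponential moment justify the expectations below.

The conditional mean increment of $y^\top Hy$ is $\operatorname{tr}H-2c_0R$. Stationarity gives $\mathbb ER=R_0$, and Jensen's inequality gives the lower bound.

For the upper bound, take a block $P$ of $n\ge6$ consecutive coordinates, with largest and smallest eigenvalues $\sigma_P^+$ and $\sigma_P^-$. We use the test function $\phi(y)=\log\|y_P\|^2$. Condition on $y$. The symmetry $s\mapsto-s$ gives

$$
\mathbb E\phi(y')=\mathbb E\phi(y+s)-\mathbb E[\beta\phi(y+s)].
$$

Since $\Delta\phi=2(n-2)/\|y_P\|^2$, the heat equation and Jensen's inequality give

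$$
\mathbb E\phi(y+s)-\phi(y)=(n-2)\int_0^1\mathbb E\|y_P+\sqrt t\,s_P\|^{-2}dt\ge\frac{n-2}{\|y_P\|^2+n}.
$$

Let $W$ be independent with density $\mathbb P(Z>|t|)/c_0$, so that $\mathbb EW^2=2/3$. Integrating $\partial_{\hat g}\phi$ between $0$ and $Z$ gives

$$
\mathbb E[\beta\phi(y+s)]=c_0\,\mathbb E\,\partial_{\hat g}\phi(y+s_\perp+W\hat g)\le2c_0\|\hat g_P\|\sqrt{\frac{\omega_n}{\|y_P\|^2+n}}\le\frac{2c_0\sqrt{\omega_n}\,\sigma_P^+}{R}.
$$

Here we used Lemma C.1, Cauchy–Schwarz and $\|\hat g_P\|\le\sigma_P^+\|y_P\|/R$.

The increment $y'-y$ has the law of $s_\perp-|Z|\hat g$. So Lemma C.1 also gives $\mathbb E[\|y'_P\|^{-2}\mid y]\le\omega_n/(\|y_P\|^2+n)$. Averaging over $y$ and using stationarity twice, we obtain

$$
(n-2)\,\mathbb E\|y_P\|^{-2}\le2c_0\,\omega_n^{3/2}\,\sigma_P^+\,\mathbb ER^{-1}.\tag{16}
$$

Now split the coordinates into $\lfloor m/n\rfloor$ consecutive blocks, discarding the remainder. Comparing each block with its neighbor gives

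$$
n\sum_P\sigma_P^+\le\operatorname{tr}H+n\sigma_1,\qquad n\sum_P\sigma_P^-\ge\operatorname{tr}H-n\sigma_1 .
$$

By Cauchy–Schwarz, $(\sum_P\sigma_P^-)^2\le R^2\sum_P\|y_P\|^{-2}$. Combine this with (16) and $(\mathbb ER^{-1})^2\le\mathbb ER^{-2}$. For $n<r$, the result is

$$
R_0\,\mathbb ER^{-1}\le\omega_n^{3/2}\,\frac n{n-2}\,\frac{1+n/r}{(1-n/r)^2}.
$$

With $n=\lceil r^{2/3}\rceil$, the right side is $1+O(r^{-1/3})$. ∎

**Proof of Theorem 3.9.** For a unit tangent vector $v$, we have $\nabla^3f[v,I]=\partial_v\operatorname{tr}H$ and $|\nabla^3f[v,\hat G\hat G^\top]|\le\|\nabla^3f\|$. Insert these and Lemma 3.8 into (2). Since $c_0/(2R_0)=2/(\pi\operatorname{tr}H)$, we obtain (4).

The generators $\mathcal L$ and $L_\kappa$ differ by the drift $\kappa^2(b+\frac2\pi\nabla_\Gamma\log\operatorname{tr}H)$, of norm at most $\kappa^2\varepsilon$. The argument of Appendix B.2 applies to $w_\kappa$, so $\Theta^*$ does not explode and converges to $\mu_\kappa$. By Girsanov's theorem, $\Theta$ does not explode either, and the relative entropy of the path laws on $[0,t]$ is at most $\kappa^4\varepsilon^2t/2$. Pinsker's inequality gives the total variation bound.

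If $\mu$ is invariant for $\Theta$, run both diffusions from $\mu$ for time $t_*$. This gives

$$
d_{\rm TV}(\mu,\mu_\kappa)\le\tfrac12\kappa^2\varepsilon\sqrt{t_*}+\tfrac12d_{\rm TV}(\mu,\mu_\kappa),
$$

which is the last claim. ∎

## D Convergence analysis under batch data

**Proof of Theorem 3.12.** Near $\Gamma$ the Jacobian has full rank, so $\Sigma_B=J_BJ_B^\top$ is positive definite. The mean normalized gradient is

$$
A(x)=\mathbb E\frac{\nabla f_{B,\xi}}{\|\nabla f_{B,\xi}\|}=\mathbb E_B\,J_B^\top U(e_B,\Sigma_B),\qquad U(v,\Sigma)=\mathbb E_\xi\frac{v+\xi}{\sqrt{(v+\xi)^\top\Sigma(v+\xi)}} .
$$

Moving the shift $v$ into the Gaussian density shows that $U$ is smooth. It is odd in $v$, and

$$
\partial_vU(0,\Sigma)=\varsigma^{-2}\,\mathbb E\frac{\xi\xi^\top}{\sqrt{\xi^\top\Sigma\xi}}
$$

is symmetric and positive definite. Extend this matrix by zeros outside $B$ and average over $B$ to obtain $M(x)$. Every example is sampled with positive probability, so $M$ is positive definite. Thus $A=J^\top Me+O(\|e\|^3)$, and case 2 of Lemma A.1 applies. We take the domain of $\Phi_A$ as the neighborhood in the theorem.

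Apply (7) to $f_{B,\xi}/(1+\|\xi\|)$, whose derivatives are locally bounded uniformly in $\xi$. Here $\delta\le C\alpha^2(1+\|\xi\|)/\|e_B+\xi\|$. The exponent $3/4$ is less than $1\le|B|$, so $\mathbb E\delta^{3/4}\le C\alpha^{3/2}$. Locally uniformly,

$$
\mathbb E[\beta_ks_k\mid x_k]=c_0A(x_k)+O(\alpha^{3/2}).\tag{17}
$$

The approximation argument in Step 1 of Appendix B.1, applied to $\dot x=-c_0A$, reduces the proof to $x_0\to\theta_0\in\Gamma$.

For small $\eta$, we have $\langle A,z\rangle\ge c\|z\|^2$ on $N$. Fix $\eta'>0$. By (10) and (17), the mean increment of $D_k$ is at most $-c\eta'$ when $\alpha D_k\ge\eta'$ and $\alpha$ is small. With constants depending on $\eta'$, it follows that

$$
\mathbb E[e^{aD_{k+1}}\mid x_k]\le e^{-c}e^{aD_k}+Ce^{a\eta'/\alpha}\qquad(x_k\in N).
$$

The probability of reaching distance $2\eta'$ by step $\tau\wedge(T/\alpha^2)$ is thus $O(\alpha^{-2}e^{-a\eta'/\alpha})$. This proves (12).

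For $u=\varphi\circ\Phi_A$, cut off as before, (17) and $\nabla u\perp A$ give

$$
\mathbb E[u(x_{k+1})-u(x_k)\mid x_k]=\alpha^2\ell_u(x_k)+O(\alpha^{5/2}).
$$

By Lemma A.1 and (12), equation (14) holds with $\mathcal L=L_0$. Step 4 of Appendix B.1 and Appendix B.2 complete the proof. ∎

## E Analysis of the three-point method

**Proof of Theorem 3.13.** Take $S=\{\theta_0\}$ and $K\ge2$. For $x\in N$, put $v=\sqrt{f(x)}/\alpha$, and let primes denote the next iterate. Always $v'\le v$.

By (5), an accepted point in $N^+$ lies within $Cv\alpha$ of $\Gamma$. So (6) and the Gaussian tail give

$$
\mathbb E\|x'-x\|\le C\alpha\min(1,v^m)+e^{-c/\alpha^2}.\tag{18}
$$

On $N^+\setminus\Gamma$, the gradient of $\sqrt f$ has norm of order one, and its Hessian is $O(1/\sqrt f)$. Hence there is a constant $v_1$ with the following property. If $v\ge v_1$, $\|s\|\le2$ and $\langle\nabla f,s\rangle\ge\|\nabla f\|$, then $v'\le v-c$. This event has probability at least $c$.

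If $v\le v_1$, consider the points within $\alpha$ of $p(x)$ and within $cv\alpha$ of $\Gamma$. They satisfy $\sqrt f\le v\alpha/2$, have volume at least $cv^m\alpha^d$, and lie within $C\alpha$ of $x$. Thus $\mathbb P(v'\le v/2)\ge cv^m$.

Let $\Psi(v)=v+\log(1+Kv)$. Halving any $v\ge1/K$ reduces $\Psi$ by at least $\log(4/3)$. Comparing the two cases with (18), and using (18) directly when $v<1/K$, gives

$$
\mathbb E\|x'-x\|\le C\alpha\,\mathbb E[\Psi(v)-\Psi(v')]+C\alpha/K+e^{-c/\alpha^2}.
$$

Since $\Psi(v)\le2v+\log K$, summation yields

$$
\mathbb E\sum_{k<K\wedge\tau}\|x_{k+1}-x_k\|\le C\big(\sqrt{f(x_0)}+\alpha\log K\big)+Ke^{-c/\alpha^2}\to0 .
$$

Leaving $N$ requires path length at least $\eta/2$ once $x_0$ is close to $\theta_0$. Markov's inequality now proves the theorem. ∎
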